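\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate,listings}

\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defi}[thm]{Definition}
\theoremstyle{remark}
\newtheorem{example}[thm]{Example}
\newtheorem{remark}[thm]{Remark}
\numberwithin{equation}{section}

\newcommand{\rr}{\mathbb R}
\newcommand{\br}{\overline{\mathbb R}}
\newcommand{\rd}{\rr^d}
\newcommand{\Fs}{F^{\sharp}}
\newcommand{\Fr}{F^{\mathcal R}}
\DeclareMathOperator{\lfp}{lfp}
\DeclareMathOperator{\adj}{adj}
\DeclareMathOperator{\diag}{diag}

\begin{document}

\title{Computing exact least invariants in polynomial time\\ for a fixed number of quadratic templates,\\ tests per transition and control points}
\author{Claude}
\date{Autonomous unpublished manuscript}
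\maketitle

\begin{abstract}
Adj\'e, Gaubert and Goubault over-approximate the least invariant of a program in a domain of quadratic templates by means of Shor's relaxation and policy iteration. We compute this invariant exactly. For a rational input of length $L$ with affine assignments, $n$ control points, at most $k$ quadratic templates and at most $k$ quadratic tests per transition, the algorithm uses $L^{O(nk^2)}$ bit operations. This is polynomial for fixed $n$ and $k$, whatever the number of variables and transitions. No Slater condition, boundedness or stability margin is needed. Under the Exponential Time Hypothesis, the exponent is optimal up to a constant factor for every $n$ and every sufficiently large $k$, even for deciding whether a bound is finite. We also show, unconditionally, that for $k\geq 60$ a bound can have algebraic degree $L^{\Omega(nk^2)}$.
\end{abstract}

\section{Introduction}

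We study the abstract domain of non-linear templates of Adj\'e, Gaubert and Goubault~\cite{AGG}, which extends the linear templates of~\cite{SSM}. An abstract value gives, at each control point, an upper bound for each function of a set $P$. Abstract interpretation~\cite{CC} associates to a program a monotone functional $\Fs$ acting on these bounds. Its least fixpoint is the best inductive invariant that $P$ can express.

For quadratic templates and affine arithmetic, the main theorem of~\cite{AGG} provides a functional $\Fr\geq\Fs$ which can be evaluated by semi-definite programming. A policy iteration then converges, possibly in infinitely many steps, to a postfixpoint of $\Fr$. Precision may be lost both in the relaxation and in the iteration.

To see how much the relaxation can lose, consider the program of Figure~\ref{running} with the single template $x^2+y^2$. The least fixpoint of $\Fs$ is the loop invariant $x^2+y^2\leq 4\sqrt2$. The only postfixpoint of $\Fr$ is $+\infty$, so no method of solving the relaxed equation can bound the variables.

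\begin{figure}[ht]
\begin{lstlisting}[frame=single]
assume (x*x+y*y <= 1);
while [1] (-1 <= x*x-y*y <= 1 && -1 <= 2*x*y <= 1) {
  x = 2*x;
  y = 2*y; }
\end{lstlisting}
\caption{A loop for which the relaxed semantics gives no bound}
\label{running}
\end{figure}

It is observed in~\cite{AGG} that $\Fs$ is semi-algebraic, but this route is set aside there as not scalable. Indeed, general quantifier elimination has a cost exponential in the number of program variables. However, the benchmarks of~\cite{AGG} have up to forty variables, but at most five templates and one loop. We show that the number of variables can be removed from the exponent.

\paragraph{Contributions of the paper}
Consider a program with affine assignments, $n$ control points, at most $k$ quadratic templates and at most $k$ quadratic tests per transition. Suppose that the data are rational, of total length $L$. In Section~\ref{quadratic}, we express the condition $\Fs(v)\leq v$ by a formula with $O(k)$ quantified variables, independently of the dimension. In Section~\ref{solving}, we deduce our main result, Theorem~\ref{main}: \emph{the least fixpoint of $\Fs$ can be computed exactly in $L^{O(nk^2)}$ bit operations}. For fixed $n$ and $k$, both losses of precision are thus removed in polynomial time. The templates may be non-convex, the tests may be strict, and the sub-level sets may be unbounded or have empty interior. The theorem extends to polynomial templates and arithmetic that factor through a few quadratic functions.

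In Section~\ref{hard}, we prove that the exponent $nk^2$ has the right order. Under the Exponential Time Hypothesis (ETH), for every $n$ and every sufficiently large $k$, time $L^{\Omega(nk^2)}$ is needed merely to distinguish a bound at most $1$ from an infinite one (Theorem~\ref{lower}). For $k\geq60$, and without any complexity assumption, the least fixpoint can have algebraic degree $L^{\Omega(nk^2)}$ (Proposition~\ref{degree}). Both statements hold with one test per transition.

These are complexity results, and the algorithm has not been implemented. When $k$ is large, $\Fr$ keeps the advantage of being cheap to evaluate.

\paragraph{Related work}
Gawlitza and Seidl~\cite{GS} compute the least fixpoint of a relaxed semantics, dual to that of~\cite{AGG}, by max-strategy iteration. Their method takes at most exponentially many steps, each of which solves convex programs; see~\cite{MS} for recent developments. It removes the loss due to the iteration and keeps the one due to the relaxation. Adj\'e, Garoche and Magron~\cite{AGM} couple policy iteration with sums of squares, which again yields over-approximations. Chatterjee et al.~\cite{CFGG} give a semi-complete method for invariants made of strict polynomial inequalities. The idea of obtaining the least template invariant by quantifier elimination is developed by Monniaux~\cite{Mon}, whose formulas quantify over all the program variables.

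The tractability of a \emph{single} system with a fixed number of quadratic constraints goes back to Barvinok~\cite{Bar} and to Grigoriev and Pasechnik~\cite{GP}; see also~\cite{Bie,KR} for optimization. We therefore claim no novelty for evaluating $\Fs$ at one given point. Our proof borrows from~\cite{GP} the reduction to critical points and the diagonal perturbation that bounds the corank of a matrix pencil. Like Kamminga and Rudolph~\cite{KR}, we express the passage to the limit by a first-order formula. These two papers cover the critical points by many charts. We use a single polynomial map, independent of the right-hand sides of the constraints, so that these can be the unknowns of a fixpoint equation. To our knowledge, neither the upper bound for the least fixpoint nor the matching lower bounds have been published before.

\section{Sub-level sets and inductive invariants}

\subsection{The abstract semantic functional}
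Let $P$ be a set of $m\geq1$ polynomial functions on $\rd$, called templates, and let $\br=\rr\cup\{\pm\infty\}$. As in~\cite{AGG}, a function $u:P\to\br$ represents the sub-level set
\[
u^\star=\{x\in\rd\mid q(x)\leq u(q),\ \forall q\in P\}.
\]

A program has control points $1,\dots,n$, an entry $0$, and a finite set of transitions, or \emph{edges}. An edge $e$ goes from some $i\in\{0,\dots,n\}$ to some $j\in\{1,\dots,n\}$. It carries a parallel assignment $T_e:\rd\to\rd$ and a set $G_e\subseteq\rd$, defined by a conjunction of \emph{tests} of the form $r(x)\leq0$ or $r(x)<0$.

An abstract value is a vector $v=(v_1,\dots,v_n)$ of functions $P\to\br$. We put $v_0\equiv+\infty$, so that the initial states are described by the edges leaving the entry. With the convention $\sup\emptyset=-\infty$, the abstract functional is
\[
\big(\Fs_j(v)\big)(p)=\sup\{p(T_e(x))\mid e \text{ goes from some } i \text{ to } j,\ x\in v_i^\star\cap G_e\}.
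\]

\begin{defi}[Inductive invariants]
The vector $v$ is \emph{inductive} if $\Fs(v)\leq v$, that is, if $T_e(v_i^\star\cap G_e)\subseteq v_j^\star$ for every edge $e$ from $i$ to $j$.
\end{defi}

The map $\Fs$ is monotone on a complete lattice. By Tarski's theorem, its least fixpoint $\lfp\Fs$ is also the least inductive vector.

\subsection{Instances and their width}
An \emph{instance} is a program together with a set of templates, all with rational coefficients. A \emph{quadratic} function is a polynomial of degree at most two.

\begin{defi}[$k$-quadratic instances]
An instance is \emph{$k$-quadratic} if it has at most $k$ templates and at most $k$ tests on each edge, and if the templates, the tests and the functions $p\circ T_e$, $p\in P$, are all quadratic.
\end{defi}

The condition on $p\circ T_e$ is automatic for affine assignments. The proofs use only the following weaker property.

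\begin{defi}[Width]
An instance is \emph{given with width $w\geq 1$} if each edge $e$ comes with a map $Q_e:\rd\to\rr^w$ having quadratic components, and if each template, each test of $e$ and each $p\circ T_e$ is given in the form $h\circ Q_e$, with $h$ a rational polynomial.
\end{defi}

We write $L\geq2$ for the bit length of the input. Matrices are written in full and degrees in unary, so $d$ and all degrees are at most $L$. The constants hidden in exponents are absolute.

\begin{example}\label{exwidth}
A $k$-quadratic instance can be given with width $3k$: let $Q_e$ list the templates, the tests and the functions $p\circ T_e$. Some non-linear assignments also have small width. Consider $x:=(A_0+x_1A_1)x$, where $A_0,A_1$ are $d\times d$ matrices. For a quadratic $p$, we have $p\circ T=p_0+x_1p_1+x_1^2p_2$ with $p_0,p_1,p_2$ quadratic. With $k$ quadratic templates and $k$ quadratic tests, this gives width $5k+1$.
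\end{example}

\section{Quadratic templates without relaxation}\label{quadratic}

In this section, we eliminate the program variables from the condition $\Fs(v)\leq v$. The outcome is Theorem~\ref{formula}.

\subsection{Shor's relaxation}
For a $k$-quadratic instance, $\Fr$ is obtained by replacing the contribution to $\Fs$ of an edge $e$ leaving $i$ by the Lagrangian bound
\begin{equation}\label{shor}
\inf_{\lambda,\mu\geq0}\ \sup_{x\in\rd}\ \Big[p(T_e(x))+\sum_{q\in P}\lambda_q\big(v_i(q)-q(x)\big)-\sum_{r}\mu_r\, r(x)\Big],
\end{equation}
where $r$ ranges over the tests of $e$. Weak duality gives $\Fs\leq\Fr$, so every postfixpoint of $\Fr$ lies above $\lfp\Fs$. Only the multipliers that make the Lagrangian concave contribute to~\eqref{shor}. We shall instead follow the stationary points of a Lagrangian for all values of the multipliers.

\subsection{A parametrization by stationary points}
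Let $M_1,\dots,M_K$ be real symmetric $D\times D$ matrices, and define $H:\rr^D\to\rr^K$ by $H_i(z)=z^TM_iz$. Let $\Delta=\diag(1,2,\dots,D)$. For a scalar $s$ and $\lambda=(\lambda_0,\dots,\lambda_K)$, put
\[
A(s,\lambda)=\lambda_0I+\sum_{i=1}^K\lambda_i\,(sM_i+\Delta^i).
\]
The next lemma is the perturbation argument of~\cite{GP}. The appendix contains its short proof.

\begin{lem}\label{corank}
For all but finitely many $s\in\rr$, we have $\dim\ker A(s,\lambda)\leq K$ for every non-zero $\lambda\in\rr^{K+1}$.
\end{lem}

\begin{defi}[Stationary map]
Let $\gamma(t)=(1,t,\dots,t^{D-1})^T$. For $\theta=(s,\lambda,c,t)$ in $\rr\times\rr^{K+1}\times\rr^K\times\rr^K=\rr^{3K+2}$, we set
\[
Z(\theta)=\adj\big(A(s,\lambda)\big)\sum_{a=1}^Kc_a\,\gamma(t_a)\in\rr^D,
\]
where $\adj$ denotes the adjugate matrix.
\end{defi}

The map $Z$ is polynomial, of degree at most $3D$, and its number of arguments does not depend on $D$. Nevertheless, the closure of its image meets every non-empty fibre of $H$.

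\begin{prop}\label{dense}
For every $\bar z\in\rr^D$, there is a point $z$ in the closure of $Z(\rr^{3K+2})$ such that $H(z)=H(\bar z)$.
\end{prop}

\begin{proof}
Let $\mathcal Z$ denote this closure, and let $|\cdot|$ be the Euclidean norm. Take $s>0$ outside the exceptional set of Lemma~\ref{corank}, and write $N_i=sM_i+\Delta^i$. The set
\[
\{z\in\rr^D\mid z^TN_iz=\bar z^TN_i\bar z,\ i=1,\dots,K\}
\]
is closed and contains $\bar z$. It therefore has a point $z_s$ of minimal norm, and $|z_s|\leq|\bar z|$.

The vectors $z_s,N_1z_s,\dots,N_Kz_s$ are linearly dependent. Otherwise, the map $z\mapsto(|z|^2,z^TN_1z,\dots,z^TN_Kz)$ would be a submersion at $z_s$, and we could decrease its first component while keeping the others fixed. Hence there is $\lambda\neq0$ such that $z_s$ belongs to the kernel $E$ of $A=A(s,\lambda)$. By the choice of $s$, we have $\dim E\leq K$.

We show that $z_s\in\mathcal Z$. Let $\Pi$ be the orthogonal projector onto $E$. The vectors $\gamma(t)$, $t\in\rr$, span $\rr^D$. Their projections thus span $E$, and $K$ of them suffice to do so. It follows that $z_s=\Pi b$ for some $b=\sum_{a=1}^Kc_a\gamma(t_a)$. For small $\eta>0$, the matrix $A+\eta I$ is invertible. It equals $A(s,\lambda')$, where $\lambda'=\lambda+(\eta,0,\dots,0)$. Therefore
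\[
\eta(A+\eta I)^{-1}b=Z\Big(s,\lambda',\frac{\eta\, c}{\det(A+\eta I)},t\Big).
\]
Since $A$ is symmetric, $\eta(A+\eta I)^{-1}$ tends to $\Pi$ as $\eta\to0$. This proves that $z_s\in\mathcal Z$.

Finally, the equations satisfied by $z_s$ give
\[
|H_i(z_s)-H_i(\bar z)|=\frac{|\bar z^T\Delta^i\bar z-z_s^T\Delta^iz_s|}{s}\leq\frac{D^K|\bar z|^2}{s}.
\]
Any cluster point of the bounded family $z_s$, as $s\to\infty$, has the required properties.
\end{proof}

\subsection{Exact abstraction of assignments and tests}
Let $Q:\rd\to\rr^w$ have quadratic components, and let $h_a$, $a\in\mathcal I\cup\mathcal J$, be finitely many polynomials on $\rr^w$. We consider the system
\begin{equation}\label{system}
h_a(Q(x))\leq\beta_a\quad(a\in\mathcal I),\qquad h_a(Q(x))<\beta_a\quad(a\in\mathcal J),
\end{equation}
whose right-hand sides $\beta_a\in\br$ are parameters.

Take $D=d+1$, and index the coordinates of $z\in\rr^D$ from $0$. Let $\widehat Q$ be the vector of quadratic forms on $\rr^D$ such that $\widehat Q(1,x)=Q(x)$. We apply the previous construction to the $K=w+2$ forms
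\[
H(z)=\big(\widehat Q(z),\,z_0^2,\,|z|^2\big).
\]
The resulting map $Z$ has $3w+8$ arguments and does not depend on $\beta$. Let $\Theta(\beta,\sigma,\epsilon,\theta)$ be the conjunction of the following conditions, in which $z$ stands for $Z(\theta)$:
\begin{equation}\label{theta}
\begin{gathered}
\sigma|z|^2\leq1,\qquad -\epsilon\leq z_0^2-1\leq\epsilon,\\
h_a(\widehat Q(z))\leq\beta_a+\epsilon\quad(a\in\mathcal I),\qquad
h_a(\widehat Q(z))\leq\beta_a-\sigma\quad(a\in\mathcal J).
\end{gathered}
\end{equation}

\begin{prop}\label{solvable}
For every $\beta$, the system~\eqref{system} has a solution if and only if
\[
\exists\sigma>0\ \ \forall\epsilon>0\ \ \exists\theta\in\rr^{3w+8}\quad\Theta(\beta,\sigma,\epsilon,\theta).
\]
\end{prop}

\begin{proof}
Let $x$ be a solution, and let $\bar z=(1,x)$. Choose $\sigma>0$ such that $\sigma|\bar z|^2<1$ and $h_a(Q(x))<\beta_a-\sigma$ for all $a\in\mathcal J$. For any $\epsilon>0$, the point $\bar z$ satisfies all the inequalities~\eqref{theta} strictly. These inequalities involve only continuous functions of $H(z)$. By Proposition~\ref{dense}, $H(Z(\theta))$ can be made arbitrarily close to $H(\bar z)$, so a suitable $\theta$ exists.

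Conversely, fix $\sigma$ as in the statement, and choose $\theta_l$ for $\epsilon=1/l$, $l\geq1$. The first condition of~\eqref{theta} shows that the sequence $Z(\theta_l)$ is bounded. A cluster point $z$ satisfies~\eqref{theta} with $\epsilon=0$, so $z_0=\pm1$. Since $H(-z)=H(z)$, we may assume that $z=(1,x)$. Then $x$ solves~\eqref{system}.
\end{proof}

To use bounds in $\br$ as variables of a first-order formula, we encode each of them by two reals. The pair $(\beta,\beta')$ stands for $-\infty$, $\beta$ or $+\infty$ according as $\beta'$ is negative, zero or positive. Each inequality of~\eqref{theta} then becomes a Boolean combination of a bounded number of polynomial inequalities, and an abstract value is encoded by $2nm$ reals.

\begin{thm}\label{formula}
For an instance given with width $w$, one can construct in time $L^{O(w)}$ a quantifier-free formula $\Xi$, with $L^{O(1)}$ atoms of degree $L^{O(1)}$, such that for every abstract value $v$,
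\[
\Fs(v)\leq v\iff\forall\sigma\in\rr\ \ \exists\epsilon\in\rr\ \ \forall\theta\in\rr^{3w+8}\quad\Xi(v,\sigma,\epsilon,\theta).
\]
\end{thm}

\begin{proof}
The vector $v$ is inductive if and only if, for every edge $e$ from $i$ to $j$ and every $p\in P$, the system
\[
q(x)\leq v_i(q)\quad(q\in P),\qquad x\in G_e,\qquad -p(T_e(x))<-v_j(p)
\]
has no solution. This system is of the form~\eqref{system}, with $Q=Q_e$. Let $\Theta_{e,p}(v,\sigma,\epsilon,\theta)$ be the associated formula. By Proposition~\ref{solvable}, $v$ is inductive if and only if every pair $(e,p)$ satisfies
\[
\forall\sigma>0\ \ \exists\epsilon>0\ \ \forall\theta\quad\neg\Theta_{e,p}.
\]
The property $\forall\theta\,\neg\Theta_{e,p}$ is preserved when $\epsilon$ decreases. For a given $\sigma$, one value of $\epsilon$ therefore serves all the finitely many pairs. The quantifier $\forall\theta$ commutes with conjunction, so we can take
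\[
\Xi=(\sigma\leq0)\vee\Big((\epsilon>0)\wedge\bigwedge_{e,p}\neg\Theta_{e,p}\Big).
\]

This formula has $L^{O(1)}$ atoms. The polynomials in $\theta$ occurring in~\eqref{theta} have degree $L^{O(1)}$ in $3w+8$ variables. Each can be evaluated at an integer point in polynomial time, by computing determinants. Interpolation on a grid then gives its coefficients in time $L^{O(w)}$.
\end{proof}

\section{Solving the semantic equation exactly}\label{solving}

\subsection{The limits of iteration}
Iterating $\Fs$, or an accurate approximation of it, need not lead to the least fixpoint.

\begin{example}
Take one variable $x$, one control point and the template $x$. The entry edge performs $x:=0$. One loop performs $x:=(x+1)/2$, and another performs $x:=2$ under the test $x\geq1$. The Kleene iterates tend to $1$, whereas $\lfp\Fs=2$. If the test is replaced by $x>1$, then $\lfp\Fs=1$, but $\lfp(\Fs+\epsilon)>2$ for every $\epsilon>0$.
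\end{example}

\subsection{Computing the least fixpoint}
We use the following special case of Renegar's theorem on quantifier elimination~\cite[Theorem~1.2]{Ren}; see also~\cite[Chapter~14]{BPR}.

\begin{thm}[Renegar]\label{QE}
Consider a prenex formula over the reals with one free variable and four quantifier blocks, of sizes $n_1,\dots,n_4\geq1$. Suppose that it involves $S$ rational polynomials of degree at most $\delta$, where $\delta\geq2$. An equivalent quantifier-free formula can be computed with a number of bit operations polynomial in the bit length of the formula and in $(S\delta)^{n_1n_2n_3n_4}$.
\end{thm}

By computing an element of $\br$ \emph{exactly}, we mean returning $-\infty$, $+\infty$, or a non-zero integer polynomial together with a rational interval isolating the relevant root.

\begin{thm}[Main theorem]\label{main}
A deterministic algorithm computes all the coordinates of $\lfp\Fs$ exactly, using
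\begin{enumerate}[\rm(1)]
\item $L^{O(nk^2)}$ bit operations for a $k$-quadratic instance with $n$ control points;
\item $L^{O(nmw)}$ bit operations for an instance with $n$ control points and $m$ templates which is given with width $w$.
\end{enumerate}
\end{thm}

\begin{proof}
By Example~\ref{exwidth}, it suffices to prove (2). Fix a control point $j$ and a template $p$, and let $\tau=(\lfp\Fs)_j(p)$. Consider the formula, in the free real variable $y$,
\begin{equation}\label{final}
\exists v\ \ \forall\sigma\ \ \exists\epsilon\ \ \forall\theta\quad\big(v_j(p)\leq y\big)\wedge\Xi(v,\sigma,\epsilon,\theta).
\end{equation}
By Theorem~\ref{formula}, it says that some inductive vector satisfies $v_j(p)\leq y$. As $\lfp\Fs$ is the least inductive vector, it defines the set $\{y\in\rr\mid y\geq\tau\}$.

The four blocks have sizes $2nm$, $1$, $1$ and $3w+8$. The formula has bit length $L^{O(w)}$, and involves $L^{O(1)}$ polynomials of degree $L^{O(1)}$. Theorem~\ref{QE} thus yields a quantifier-free description of this set in time $L^{O(nmw)}$.

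We isolate the real roots of the univariate polynomials in this description, and evaluate their signs at the roots and on the intervals which the roots delimit. This takes time polynomial in the dense size of the description~\cite[Chapter~10]{BPR}, which is $L^{O(nmw)}$. If the set is empty, then $\tau=+\infty$. If it is $\rr$, then $\tau=-\infty$. Otherwise $\tau$ is its endpoint, which is one of the roots. We repeat this for each of the $nm$ coordinates.
\end{proof}

\begin{remark}
Two features of~\eqref{final} matter for the exponent. Only one block has size $\Theta(w)$ apart from the block $v$, and the number of atoms is $L^{O(1)}$ because there is a single map $Z$ for each edge. With a second such block, or with $L^{\Theta(w)}$ charts, Theorem~\ref{QE} would only give the exponent $O(nk^3)$ in~(1).
\end{remark}

\subsection{Long programs with small loops}
Programs with many control points can be handled if bounds are rounded when they leave a loop. For an integer $b\geq1$, round each element of $\br$ upwards to the set $\{\pm\infty\}\cup(2^{-b}\mathbb Z\cap[-2^b,2^b])$. Define $F^{[b]}$ like $\Fs$, except that $v_i$ is rounded on those edges from $i$ to $j$ for which $i$ and $j$ lie in different strongly connected components. The map $F^{[b]}$ is monotone and dominates $\Fs$, so its least fixpoint is inductive.

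\begin{cor}
For a $k$-quadratic instance in which every strongly connected component has at most $n$ control points, $\lfp F^{[b]}$ can be computed exactly in $(L+b)^{O(nk^2)}$ bit operations.
\end{cor}

\begin{proof}
The equations are block triangular, so their least solution is obtained by treating the components in topological order. An edge entering the current component has a source whose rounded bounds are already known. We discard the edge if one of these bounds is $-\infty$. Otherwise we turn it into an entry edge, adding the finite bounds to its tests. The component becomes a $2k$-quadratic instance of length $(L+b)^{O(1)}$, and Theorem~\ref{main} applies. Its output is rounded by bisection, using exact comparisons with rational numbers.
\end{proof}

\subsection{Back to the running example}
The program of Figure~\ref{running} is a $4$-quadratic instance with one control point and the template $p=x^2+y^2$. We have $p^2=(x^2-y^2)^2+(2xy)^2$. The loop condition thus implies $p\leq\sqrt2$, with equality when $(x+\mathrm iy)^2=1+\mathrm i$. It is also preserved when $(x,y)$ is scaled towards the origin. Hence, for $v\geq0$,
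\[
\Fs(v)=\max\big(1,\,4\min(v,\sqrt2)\big),
\]
and $\lfp\Fs=4\sqrt2$.

In~\eqref{shor}, the quadratic parts of the four tests have trace zero. The quadratic part of the Lagrangian therefore has trace $2(4-\lambda_p)$, and the supremum is infinite unless $\lambda_p\geq4$. In that case, the value at the origin is $\lambda_pv+\sum_r\mu_r\geq4v$. So $\Fr(v)\geq\max(1,4v)$ for $v\geq0$. Every postfixpoint is at least $1$ because of the entry edge, and hence equals $+\infty$.

\section{Worst-case instances}\label{hard}

We now show that the exponent in Theorem~\ref{main}(1) has the right order. Throughout this section, $n\geq1$ and $k\geq60$ are fixed, and we put
\[
\kappa=\lfloor k/30\rfloor,\qquad\rho=\lfloor k/10\rfloor,\qquad N=n\rho-1,\qquad R=N\kappa.
\]
We have $N\geq nk/24$ and $\kappa\geq k/60$, so that $R\geq nk^2/1440$. The plan is to let one edge perform $\kappa$ operations of high degree, and to chain $N$ such edges through the unknown bounds.

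\subsection{Curves of high degree from a few templates}
Let $J\geq3$ be an integer. A \emph{gadget} is a group of variables $x_0,\dots,x_J,\alpha,\beta,\xi\in\rr$ and $f,g\in\rr^3$. We call its value \emph{valid} if
\begin{equation}\label{gadget}
\begin{gathered}
\alpha=\sum_{i=0}^{J-1}x_i^2,\qquad\beta=x_1\alpha,\qquad\beta=\sum_{i=0}^{J-1}x_ix_{i+1},\qquad x_1\beta=\sum_{i=0}^{J-1}x_{i+1}^2,\\
g=\xi f,\qquad\xi^2\leq\xi.
\end{gathered}
\end{equation}
These seven scalar equations and one inequality amount to $15$ conditions $q\leq0$, where each $q$ is quadratic and vanishes at the origin. We call these functions $q$ the \emph{gadget templates}.

\begin{lem}\label{moment}
In a valid value with $x_0=1$, we have $x_i=x_1^i$ for all $i$. Conversely, for any $a\in\rr$, $\xi\in[0,1]$ and $f\in\rr^3$, there is a valid value with these $\xi$ and $f$ and with $x_i=a^i$ for all $i$.
\end{lem}

\begin{proof}
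The first line of~\eqref{gadget} gives
\[
\sum_{i=0}^{J-1}(x_{i+1}-x_1x_i)^2=x_1\beta-2x_1\beta+x_1^2\alpha=0,
\]
which proves the first assertion. For the second, define $\alpha$, $\beta$ and $g$ by $\alpha=\sum_{i<J}a^{2i}$, $\beta=a\alpha$ and $g=\xi f$.
\end{proof}

\begin{lem}\label{pl}
Let $\psi:[0,1]\to\rr^3$ be continuous and affine on each interval $[a/J,(a+1)/J]$, $0\leq a<J$, with given rational values at the points $a/J$. One can compute in polynomial time six affine equations, in the gadget variables and a further variable $z$, and a linear map $Y$ of the gadget variables, with the following property. The equations are satisfied by some valid value if and only if $z\in[0,1]$, and every such value gives $Y=\psi(z)$.
\end{lem}

\begin{proof}
For a polynomial $h=\sum_{i\leq J}h_iX^i$, write $\langle h\rangle=\sum_ih_ix_i$. By interpolation, find polynomials $U,V$ of degree less than $J$, with coefficients in $\mathbb Q^3$, such that
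\[
U(a)=\psi(a/J),\qquad V(a)=\psi((a+1)/J)-\psi(a/J)\qquad(a=0,\dots,J-1).
\]
We take $Y=\langle U\rangle+g$ and the equations
\[
x_0=1,\qquad\Big\langle\prod_{a=0}^{J-1}(X-a)\Big\rangle=0,\qquad\xi=Jz-x_1,\qquad f=\langle V\rangle.
\]
By Lemma~\ref{moment}, the valid solutions correspond to the ways of writing $z=(a+\xi)/J$ with $a=x_1\in\{0,\dots,J-1\}$ and $\xi\in[0,1]$. For each of them, $Y=U(a)+\xi V(a)=\psi(z)$.
\end{proof}

Our programs share the following layout. Their variables form $\kappa$ gadgets and $4\rho+1$ \emph{registers}. The registers are a \emph{counter} $t$ and $\rho$ \emph{cells} of four variables each. The templates are the registers themselves and the gadget templates, so there are $4\rho+1+15\kappa\leq k$ of them.

A \emph{slot} is a pair made of a control point and a cell. We number the slots from $0$ to $N$. An edge from one slot to another joins their control points, reads the first cell and writes the second. Every edge sets the gadget variables to $0$, and sets the registers which it does not write to a constant $-B$. A system of affine equations on an edge is imposed by a single quadratic test, stating that the sum of the squares of the residuals is at most $0$.

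We shall use the following observation. Suppose that $v$ is inductive and that a point of $v_i^\star$ has just been produced by an edge. Its gadget variables are zero, so the bounds of $v_i$ on the gadget templates are non-negative. Consequently,
\begin{equation}\label{free}
\text{the point stays in $v_i^\star$ when its gadgets are given arbitrary valid values.}
\end{equation}

\subsection{The algebraic degree of the least fixpoint}

\begin{prop}\label{degree}
Fix $n\geq1$ and $k\geq60$. There are $k$-quadratic instances of arbitrarily large length $L$, with $n$ control points, affine assignments and at most one test per edge, for which a coordinate of $\lfp\Fs$ has degree $L^{\Omega(nk^2)}$ over $\mathbb Q$.
\end{prop}

\begin{proof}
Take $J$ odd and $B=0$, and use only the first register of each cell. The entry edge writes $2$ in slot $0$. For $1\leq i\leq N$, an edge from slot $i-1$ to slot $i$ imposes $x_0=1$ in every gadget. It equates the variable $x_J$ of the first gadget with the register $y$ being read, and the variable $x_J$ of each later gadget with the variable $x_1$ of the preceding one. It writes the variable $x_1$ of the last gadget.

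By Lemma~\ref{moment}, on valid gadgets this edge computes the increasing function $y\mapsto y^{1/J^\kappa}$. Let $v$ have the bound $2^{1/J^{i\kappa}}$ on the first register of slot $i$, and all other bounds equal to $0$. Then $v$ is inductive. Following the edges in order and using~\eqref{free}, we see that every inductive vector dominates $v$. So $v=\lfp\Fs$.

The bound in slot $N$ is a root of $X^{J^R}-2$, which is irreducible by Eisenstein's criterion. Its degree is $J^R$, whereas $L=O(J^2)$ for fixed $n$ and $k$.
\end{proof}

\subsection{A matching bound for deciding finiteness}
ETH~\cite{IPZ} asserts that, for some $c>0$, 3-SAT with $\nu$ variables cannot be solved in deterministic time $O(2^{c\nu})$. By the sparsification lemma~\cite{IPZ}, the same then holds, with another constant, when $\nu$ counts variables and clauses together. The standard reduction to \textsc{Subset Sum} produces linearly many integers of linear bit length. ETH therefore implies that, for some $c_0>0$, \textsc{Subset Sum} with $\nu$ integers of $O(\nu)$ bits cannot be solved in time $O(2^{c_0\nu})$.

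\begin{thm}\label{lower}
Assume ETH. There are constants $c_1>0$ and $k_0$ such that the following holds for all fixed $n\geq1$ and $k\geq k_0$. No deterministic algorithm running in time $O(L^{c_1nk^2})$ distinguishes
\[
(\lfp\Fs)_1(p)\leq1\qquad\text{from}\qquad(\lfp\Fs)_1(p)=+\infty
\]
for a given template $p$, on $k$-quadratic instances with $n$ control points, affine assignments and at most one test per edge.
\end{thm}

The proof uses two classical devices: splitting a subset sum into lists~\cite{HS}, and reading the digits of a real number with a piecewise affine map, as in~\cite{KCG}. Reading digits is not monotone, whereas $\Fs$ is. We reconcile the two by storing the computation as a very small perturbation of the counter.

\begin{proof}
\emph{Step 1: lists.} Take an instance of \textsc{Subset Sum} with $\nu$ integers. Split them into $R$ groups of $\lceil\nu/R\rceil$ integers, padding with zeros. List the $\ell=2^{\lceil\nu/R\rceil}$ subset sums of each group, and subtract the target from the entries of the first list. We obtain integers $b_{j,a}$, for $1\leq j\leq R$ and $0\leq a<\ell$. The instance is positive if and only if $\sum_jb_{j,a_j}=0$ for some $a_1,\dots,a_R$. Let $W=\max(1,\max|b_{j,a}|)$ and $J=3\ell$.

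\smallskip
\emph{Step 2: a search over one real number.} Let $\psi_j=(\zeta,\varphi_j^+,\varphi_j^-)$ be the piecewise affine map, as in Lemma~\ref{pl}, with the values
\[
\psi_j\Big(\frac{3a}{J}\Big)=(0,W,W),\quad
\psi_j\Big(\frac{3a+1}{J}\Big)=(0,b_{j,a},-b_{j,a}),\quad
\psi_j\Big(\frac{3a+2}{J}\Big)=(1,b_{j,a},-b_{j,a}).
\]
Here $0\leq a\leq\ell$ in the first formula, and $0\leq a<\ell$ in the others. Define a self-map of $[0,1]\times\rr^2$ by
\[
\Phi_j(u)=(0,u_2,u_3)+\psi_j(u_1).
\]
It is $\Lambda$-Lipschitz for the sup-norm, with $\Lambda=1+2WJ$. For $t\in[0,1]$, let $S^+(t)$ and $S^-(t)$ be the last two coordinates of $\Phi_R\circ\dots\circ\Phi_1(t,0,0)$.

For any $a<\ell$ and $z'\in[0,1]$, the point $z=(3a+1+z')/J$ lies in $[0,1)$ and satisfies $\psi_j(z)=(z',b_{j,a},-b_{j,a})$. Going backwards from $j=R$ to $j=1$, we obtain:
\begin{equation}\label{yes}
\text{for a positive instance, } S^+(t^*)=S^-(t^*)=0\text{ for some }t^*\in[0,1).
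\end{equation}
Moreover, $\varphi_j^\pm\geq\pm b_{j,a}$ on the whole interval $[3a/J,(3a+3)/J]$. So for every $t\in[0,1]$, there are indices $a_j$ such that $S^\pm(t)\geq\pm\sum_jb_{j,a_j}$. These sums are integers, and therefore:
\begin{equation}\label{no}
\text{for a negative instance, }\max(S^+(t),S^-(t))\geq1\text{ for all }t\in[0,1].
\end{equation}

\smallskip
\emph{Step 3: the program.} For $1\leq i\leq N$, let $\Psi_i=\Phi_{i\kappa}\circ\dots\circ\Phi_{(i-1)\kappa+1}$. Put $\eta_i=(9\Lambda^\kappa)^{-i}$ and $B=3RW$. A pair $(c,u)\in\rr\times\rr^3$ is stored in slot $i$ through the linear bijection
\[
E_i(c,u)=\big(c+\eta_iu_1,\ c+\eta_iu_2,\ c+\eta_iu_3,\ c-\eta_i(u_1+u_2+u_3)\big).
\]
The edges are the following.
\begin{enumerate}[(a)]
\item An edge from the entry to control point $1$ performs $t:=0$.
\item An edge from control point $1$, with the test $t^2-t\leq0$, writes $E_0(t,(t,0,0))=(2t,t,t,0)$ in slot $0$.
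\item For $1\leq i\leq N$, an edge from slot $i-1$ to slot $i$ reads $E_{i-1}(c,u)$ and writes $E_i(c,u')$. To define its test and $u'$, we apply Lemma~\ref{pl} to the $\kappa$ factors of $\Psi_i$ in turn, using one gadget for each. Every intermediate result, and in particular $u'$, is a linear function of the program variables. The test is passed by some valid gadget values if and only if $u_1\in[0,1]$, and all such values give $u'=\Psi_i(u)$.
\item Two edges from slot $N$ to control point $1$ read $E_N(c,u)$. One performs $t:=c+\eta_{N+1}u_2$, and the other $t:=c+\eta_{N+1}u_3$.
\item A loop at control point $1$, with the test $t\geq1$, performs $t:=t+1$.
\end{enumerate}
All assignments are affine. The distinguished template $p$ is the counter $t$.

\smallskip
\emph{Step 4: positive instances.} Take $t^*$ as in~\eqref{yes}. Set $u^0=(t^*,0,0)$ and $u^i=\Psi_i(u^{i-1})$. Let $v$ bound the counter by $t^*$ at every control point, slot $i$ by $E_i(t^*,u^i)$, and the gadget templates by $0$. We claim that $v$ is inductive.

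Since $\|u^i\|_\infty\leq RW$ and $\eta_i\leq1$, all the register bounds are at least $-B$. The variables that an edge resets thus respect their bounds. Edges (a) and (b) preserve $v$, and edge (e) is disabled because $t^*<1$.

Suppose that $E_i(c,u)\leq E_i(t^*,u^i)$, and let $\delta=t^*-c$. The four coordinate differences are non-negative and add up to $4\delta$. Hence $\delta\geq0$, and $0\leq\delta+\eta_i(u^i_a-u_a)\leq4\delta$ for $a=1,2,3$. This gives
\begin{equation}\label{close}
\|u-u^i\|_\infty\leq3\delta/\eta_i.
\end{equation}

On edge (c), the gadgets are valid because their templates are bounded by $0$. So $u_1\in[0,1]$ and $u'=\Psi_i(u)$. By~\eqref{close} for slot $i-1$, each coordinate of $E_i(t^*,u^i)-E_i(c,u')$ is at least
\[
\delta-3\eta_i\|u^i-u'\|_\infty\geq\delta-3\eta_i\Lambda^\kappa\cdot\frac{3\delta}{\eta_{i-1}}=0.
\]
On the edges (d), we have $u^N_2=u^N_3=0$. By~\eqref{close}, the new counter is at most $t^*-\delta+3\delta\eta_{N+1}/\eta_N\leq t^*$. The claim is proved, and so $(\lfp\Fs)_1(p)\leq t^*<1$.

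\smallskip
\emph{Step 5: negative instances.} Let $v$ be inductive, and suppose that $\tau=v_1(p)<+\infty$. By edge (a), we have $\tau\geq0$, and $v_1^\star$ contains the point whose counter is $\tau$, whose other registers are $-B$ and whose gadgets are zero.

If $\tau\geq1$, edge (e) gives $\tau+1\leq\tau$. If $\tau<1$, we take edge (b) and then the edges (c) in order, choosing the gadget values by~\eqref{free}. We reach slot $N$ with the content $E_N(\tau,u)$, where $u_2=S^+(\tau)$ and $u_3=S^-(\tau)$. By~\eqref{no}, one of the edges (d) gives $\tau+\eta_{N+1}\leq\tau$. Both cases are impossible, so $(\lfp\Fs)_1(p)=+\infty$.

\smallskip
\emph{Step 6: running time.} For fixed $n$ and $k$, the program has $O(J)$ variables and a bounded number of edges. Its coefficients come from interpolation at $J$ points and from the numbers $\eta_i$, which have $O(\nu)$ bits. Its length and its construction time are thus $O((J+\nu)^C)=O(2^{C\nu/R})$, for an absolute constant $C$. Since $nk^2\leq1440R$, an algorithm as in the statement would solve \textsc{Subset Sum} in time
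\[
O\big(2^{C\nu/R}+2^{1440\,Cc_1\nu}\big).
\]
This contradicts ETH if we take $c_1=c_0/(1440\,C)$ and choose $k_0\geq60$ with $1440\,C/k_0^2\leq c_0$.
\end{proof}

\section{Conclusion and future work}

For a fixed number of control points, of quadratic templates and of quadratic tests per transition, the invariant which~\cite{AGG} over-approximates can be computed exactly in polynomial time, in any dimension. Under ETH, and for $k$ large enough, the best possible exponent is $\Theta(nk^2)$.

The constant in the exponent comes from general quantifier elimination and is large. A practical version would probably have to search directly among the stationary points of the Lagrangian, starting for instance from the invariant returned by policy iteration. Our hard instances use non-convex templates whose sub-level sets have empty interior. We do not know whether a smaller exponent is possible when all the templates are positive definite forms.

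\section*{Appendix}

We use the main theorem of elimination theory~\cite[Chapter~8, \S5]{CLO} in the following form. Consider finitely many polynomials in $(s,\lambda)\in\mathbb C\times\mathbb C^{K+1}$, each homogeneous in $\lambda$. The set of those $s$ for which they have a common zero $\lambda\neq0$ is algebraic. It is therefore either finite or equal to $\mathbb C$.

\begin{proof}[Proof of Lemma~\ref{corank}]
There is nothing to prove if $D\leq K$. Otherwise, $\dim\ker A(s,\lambda)>K$ holds exactly when all the minors of order $D-K$ of $A(s,\lambda)$ vanish. These minors are polynomials in $(s,\lambda)$, homogeneous in $\lambda$. By the result just recalled, it suffices to show that they have no common complex zero $\lambda\neq0$ when $s=0$.

The matrix $A(0,\lambda)$ is diagonal. Its entries are the values at $1,\dots,D$ of the polynomial $\sum_{i=0}^K\lambda_iX^i$. If $\lambda\neq0$, at most $K$ of these values vanish, so some minor of order $D-K$ is non-zero.
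\end{proof}

\end{document}
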